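# Superlinear Domain Generalization Bounds in Goal-conditioned Block MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A goal-conditioned agent that acts on a learned encoding loses return when a new environment shifts that encoding. Let $\eta$ be the size of the shift, $L$ the Lipschitz constant of the policy and $H$ the effective horizon. Han et al. bounded the loss by a term of order $H^2\eta L$. Perturbation arguments give $H\eta L$, which is tight if the trained policy is deployed unchanged. We show that the optimal dependence on the shift is superlinear. Let $d\ge2$ be the dimension of the training encodings and $p=d/(d-1)$. We repair the policy without using rewards, a model or target data. The repaired policy has regret at most twice the training regret plus $O((H\eta L)^p)$, and it retains the main bounds of Han et al. in every environment. If the given policy is optimal in training, the regret is $O(H(\eta L)^p)$. Lower bounds against all history-dependent policies match both rates, and the whole trade-off between them, up to absolute constants.

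## 1 Introduction

Reinforcement Learning (RL) agents with visual inputs are often deployed under backgrounds and lighting that they never met in training. A common remedy is to learn an encoder that gives nearly the same code to all views of a state. This raises a quantitative question: how much return must the agent lose when the codes are only approximately aligned?

Han et al. [1] formalized the question through Goal-conditioned Block MDPs (GBMDPs). Their bound charges $H^2\eta L$ for a misalignment $\eta$. The argument of Zhang et al. [2] for perturbed observations charges $H\eta L$, and later bounds for observation shifts [3, 4] are also of first order in the shift. All of these results concern a policy that is deployed as it was trained. For such a policy, $H\eta L$ cannot be improved.

In this work, we let the agent consult its own policy at nearby training codes and keep only the probability mass on which they agree. Our contributions are:

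1. We prove a generalization bound whose misalignment term has exponent $d/(d-1)$. The same policy also satisfies Propositions 1 and 2 of [1] with unchanged right-hand sides (Section 3.1).
2. We give an explicit construction, the *consensus policy*, for discrete or continuous actions. A variant does not need to know $\eta$ and loses only a logarithmic factor (Section 3.2).
3. We prove matching lower bounds in the misalignment, the horizon and the weight placed on the training regret (Section 3.1).

## 2 Problem Formulation

We use the GBMDP model of [1]. All environments $e\in\mathcal E$ share states $\mathcal S$, actions $\mathcal A$, an initial distribution, a transition kernel $P$, a goal distribution on $\mathcal G\subset\mathcal S$ and a discount $\gamma\in(0,1)$. At step $k$ the agent sees $x_k^e=x^e(s_k,b_k^e)$. The environmental factor $b^e_k$ is a Markov chain that is independent of the goal and evolves on its own. Each observation determines its state. The objective is
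$$J^e(\pi)=(1-\gamma)\sum_{k\ge0}\gamma^k\Pr\nolimits^e_\pi(s_k=g).$$

Let $\pi_G(\cdot|s,g)$ be an invariant policy that is optimal from every state. We write
$$H=\frac1{1-\gamma},\qquad R^e(\pi)=J^e(\pi_G)-J^e(\pi).$$
The average regret over the $N$ training environments is $R^{\rm train}(\pi)$, and $t$ denotes the target environment. Spaces are standard Borel and all given maps are measurable.

The trained policy is $\pi(a|x,g)=w(a|\Phi(x),g)$. Here $\Phi$ is an encoder into $\mathbb R^D$, and the *head* $w$ is a density with respect to a fixed $\sigma$-finite measure on $\mathcal A$. We suppress $g$ and write $w_z=w(\cdot|z,g)$. Let $\mathcal Z$ be the set of codes of training observations. As in [1], we assume
$$D_{\rm TV}(w_y,w_{y'})\le L\|y-y'\|_2\qquad\text{for all } y,y'\in\mathcal Z\text{ and all }g.$$

**Definition 1 (Dimension).** Let $d\ge2$ and $\kappa\ge1$. The set $\mathcal Z$ has *dimension $(d,\kappa)$* if any $n\ge2$ of its points in a ball of radius $r$ include two at distance at most $\kappa rn^{-1/d}$. We put $p=d/(d-1)\in(1,2]$.

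Every subset of a $d$-dimensional affine subspace has dimension $(d,4)$. Indeed, if the least distance is $h\le2r$, comparing volumes gives $n\le(1+2r/h)^d\le(4r/h)^d$. So Definition 1 is not an extra assumption: one can always take $d=\max(D,2)$ and $\kappa=4$.

**Definition 2 (Alignment).** A pair $(z,y)\in\mathbb R^D\times\mathcal Z$ is *$\eta$-matched* for a goal $g$ if $\|z-y\|_2\le\eta$ and $D_{\rm TV}(w_z,w_y)\le\eta L$. The target $t$ is *$\eta$-aligned* with a training environment $e$ if, for every state and goal, each code of that state in $t$ is $\eta$-matched with each of its codes in $e$.

Han et al. call $\Phi$ an *$(\eta,\psi)$-perfect alignment* over a set of environments if two conditions hold there. Codes of the same state are within $\eta$ of each other, and codes of states $s,s'$ are at least $\psi\|s-s'\|_2$ apart. The first condition over $\{e,t\}$ implies Definition 2 whenever $w$ is $L$-Lipschitz on the codes of both environments.

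## 3 Method

We first state the bounds and then describe the policy that attains them. Formal statements and proofs are in Appendix B.

### 3.1 Domain Generalization Theory for GBMDP

The main bound of [1, Proposition 2] reads
$$R^t(\pi)\le2\gamma H\big[(E)+(3+\gamma H)\eta L+(t)\big].\tag{1}$$
Here $(E)$ is the mean total variation between $\pi$ and $\pi_G$ along the training trajectories of $\pi$, $\eta$ is the misalignment among training environments, and $(t)$ collects terms that depend on the target.

To make $(t)$ explicit, [1, Proposition 4] assumes that alignment and the Lipschitz property extend to all environments, and that every state has training occupancy at least $\rho_{\min}$. It concludes
$$R^t(\pi)\le4\gamma H\Big(1+\frac{\gamma NH}{\rho_{\min}}\Big)(E)+(14-12\gamma)\gamma H^2\eta L.\tag{2}$$

Our bounds have a parameter $c\ge0$ and are expressed through
$$\beta_c=\min\Big\{1,\ H\eta L,\ \frac{(H\eta L)^p}{\min(c,H)^{p-1}}\Big\},\qquad\beta_0=\min\{1,H\eta L\}.\tag{3}$$

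**Proposition 1 (Informal).** *For each $c>0$ there is a policy $\hat\pi$, built from the head and the training codes, such that $R^t(\hat\pi)\le e^cR^t(\pi)$ in every environment $t$. If $t$ is $\eta$-aligned with the training environments, then also*
$$R^t(\hat\pi)\le e^cR^{\rm train}(\pi)+O(\beta_c).\tag{4}$$

For $c=\ln2$, the first inequality is enough for $\hat\pi$ to satisfy (1). The second gives $2R^{\rm train}(\pi)+O((H\eta L)^p)$. It needs no coverage, no separation $\psi$ and no smoothness of $\pi_G$. The formal version applies to arbitrary targets, with an extra term that counts only the unmatched observations.

A stationary policy attains the smallest value of (3) in two important cases.

**Proposition 2 (Informal).** *Let $t$ be $\eta$-aligned with the training environments. If $\pi$ is optimal in training, a stationary repair has regret $O(H(\eta L)^p)$. Under the hypotheses of (2), it has regret at most*
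$$\frac{2R^{\rm train}(\pi)}{\rho_{\min}}+O\big(H(\eta L)^p\big).\tag{5}$$
*If $\pi$ is optimal in training and $4\kappa\eta L|\mathcal A|^{1-1/d}<1$, regret exactly zero is attainable at every horizon.*

These rates cannot be improved, even by an agent that has memory and knows the training environment completely.

**Proposition 3 (Informal).** *For every $c\ge0$, no method can guarantee (4) with an additive term smaller than a constant times $\beta_c$. For states in $\mathbb R^d$, an $(\eta,\psi)$-perfect alignment that includes the target, and an $L\psi$-Lipschitz optimal policy, the minimax target regret is*
$$\Theta\big(\min\{1,\ H(\eta L)^{d/(d-1)}\}\big).$$

The case $c=0$ explains why a linear bound is the best that a direct comparison of returns can give. The term $H\eta L$ is unavoidable when the training regret has coefficient exactly one. Any fixed coefficient above one permits the exponent $d/(d-1)$.

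### 3.2 Repairing a Policy via Consensus

Fix a tolerance $\ell\in(0,1/2]$ and the mesh
$$h=2\kappa\eta\,(4\kappa\eta L/\ell)^{p-1}.$$
Let $\mathcal N$ be a maximal subset of $\mathcal Z$ whose pairwise distances exceed $h$. If $h\le\eta$, the *committee* of a code $z$ is $C(z)=\{y\in\mathcal N:\|y-z\|_2\le2\eta\}$. If $h>\eta$, we set $C(z)=\emptyset$. Define
$$\tilde m_z(a)=\min_{y\in C(z)\cup\{z\}}w_y(a),\qquad m_z=\begin{cases}\tilde m_z&\text{if }\int\tilde m_z\ge1-\ell,\\ w_z&\text{otherwise.}\end{cases}\tag{6}$$
The set $\mathcal N$ is locally finite, so these functions are measurable.

The *consensus head at level* $\theta\in(0,1]$ is $\hat w^\theta_z=m_z/\int m_z$, with $\ell=\theta/(1+\theta)$. At step $k$, the policy $\hat\pi$ samples from $\hat w^{\theta_k}_{\Phi(x_k)}$, where
$$\theta_k=\min\{1,\ c(1-\gamma^{1/p})\gamma^{k/p}\}.\tag{7}$$
The stationary policy $\bar\pi$ uses $\theta_k=1$ at every step.

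The exponent comes from two competing effects. Some committee member lies within $h$ of the unknown training code of the current state. Hence at most $Lh$ of the retained mass exceeds what the trained policy would play there. On the other hand, taking the minimum discards mass at most $L$ times the length of a tree spanning the committee, which is of order $\eta L(\eta/h)^{d-1}$. We can afford to discard a constant fraction, because normalizing only rescales the errors that $\pi$ already makes. This allows $Lh$ to be of order $(\eta L)^{d/(d-1)}$.

The proof of Lemma 2 also shows that a committee has at most $(8\kappa\eta L)^{-2}$ members in every dimension.

## 4 Comparative Evaluation

Our evaluation is theoretical. Table 1 compares the guarantees on an aligned target. Since $R^{\rm train}\le\gamma H\,(E)$ by (10) below, bound (5) improves the order of both terms of (2).

**Table 1.** Target regret, up to factors depending only on $\kappa$.

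| Result | Additional condition | Training term | Misalignment term |
|---|---|---|---|
| Han et al. [1], Eq. (2) | coverage | $NH^2(E)/\rho_{\min}$ | $H^2\eta L$ |
| Perturbation argument [2] | none | $R^{\rm train}$ | $H\eta L$ |
| Proposition 1 | none | $R^{\rm train}$ | $(H\eta L)^{d/(d-1)}$ |
| Proposition 2 | coverage | $R^{\rm train}/\rho_{\min}$ | $H(\eta L)^{d/(d-1)}$ |
| Proposition 2 | $R^{\rm train}=0$ | $0$ | $H(\eta L)^{d/(d-1)}$ |

For example, take a planar task and a policy that is optimal in training. Small regret is guaranteed when $\eta L\ll H^{-2}$ by (2), when $\eta L\ll H^{-1}$ by the perturbation argument, and when $\eta L\ll H^{-1/2}$ by Proposition 2.

**The repair is necessary.** We adapt the two-state example of Lobel and Parr [5]. The agent starts at the goal. Action 0 stays there, and action 1 leads to an absorbing trap. The goal has code $0$ in training and code $\eta$ in the target, and the trap has code $3\eta$ in both. Let $w(1|z)=\min\{1,L|z|\}$ and $\eta L\le1$. The training regret is zero, while
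$$R^t(\pi)=\frac{\gamma\eta L}{1-\gamma+\gamma\eta L}.$$
So no analysis of the unchanged policy can be superlinear.

## 5 Related Work

**Generalization across observations:** The theory of [1] combines Block MDPs [6] with the domain adaptation bounds of Ben-David et al. [7]. Zhang et al. [2, Theorem 5] bound the loss under adversarial observations by $2[1+\gamma(1-\gamma)^{-2}]R_{\max}$ times the largest total variation change of the policy. Our rewards have $R_{\max}=1-\gamma$, so this is $O(H\eta L)$. Mahajan and Zhang [3] treat context shifts for policies that are Lipschitz in total variation. Lyu et al. [4] bound the generalization gap by a representation distance under Lipschitz dynamics. Policies have also been modified for robustness through worst-case action values [8] and input smoothing [9]. We know of no earlier superlinear or minimax rate in the present setting.

**Aggregation by agreement:** The normalized pointwise minimum of distributions was used by Vyas et al. [10] for copyright protection, and the idea was developed by Kalai et al. [11] for safe generation. We borrow the word *consensus* from the latter. The mass of the minimum is the Doeblin coefficient [12]. Lemma 1 combines a tree bound in the manner of Hunter [13] with the classical $n^{1-1/d}$ estimate for spanning networks [14]. Lemma 3 combines the performance difference identity [15] with the composition argument of approximate differential privacy [16]. What we add is the use of these tools on a net of training codes, the resulting regret rates, and their optimality.

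## 6 Conclusion

We determined the cost of encoder misalignment in GBMDPs up to constant factors. It is of order $(H\eta L)^{d/(d-1)}$ when competing with a constant multiple of the training regret. It is of order $H(\eta L)^{d/(d-1)}$ when a Lipschitz optimal policy is available. In the latter case the gain over the linear rate is $(\eta L)^{1/(d-1)}$, so it is substantial in low dimension and necessarily fades in high dimension. We have not optimized the constants or run experiments. Like [1], we do not prove that alignment in training implies alignment in the target.

## Appendix A: Notation

- $\|\mu\|_+$ is the mass of the positive part of a signed measure or density. For probability measures, $\|\mu-\nu\|_+=D_{\rm TV}(\mu,\nu)$.
- $\rho^e_\pi$ is the normalized discounted occupancy measure of $\pi$ in $e$.
- $\epsilon^t(\pi\,\|\,\pi_G)$ is the mean of $D_{\rm TV}(\pi,\pi_G)$ under $\rho^t_{\pi_G}$, as in [1].
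- $V(s,g)\in[0,1]$ is the normalized value of $\pi_G$.
- The *gap* of an action is $\Delta(s,a,g)=V(s,g)-(1-\gamma)\mathbf 1\{s=g\}-\gamma\int V(s',g)P(ds'|s,a)$. We write $\Delta_k=\Delta(s_k,a_k,g)$.

## Appendix B: Proofs and Discussions

### B.1 Proof of Proposition 1

We begin with two lemmas on the consensus head. The goal is fixed in both.

**Lemma 1.** *If $y_1,\dots,y_n\in\mathcal Z$ lie in a ball of radius $r$, then*
$$\int\min_{i\le n}w_{y_i}\ \ge\ 1-\kappa pLr\,(n^{1/p}-1).$$

*Proof.* For $n\ge2$, relabel the points so that $\|y_n-y_{n-1}\|_2\le\kappa rn^{-1/d}$. Pointwise,
$$\min_{i<n}w_{y_i}-\min_{i\le n}w_{y_i}\le(w_{y_{n-1}}-w_{y_n})_+,$$
and the right side integrates to at most $\kappa Lrn^{-1/d}$. Remove $y_n$ and repeat until one point is left. The total loss of mass is at most
$$\kappa Lr\sum_{j=2}^nj^{-1/d}\le\kappa Lr\int_1^nu^{-1/d}\,du=\kappa pLr\,(n^{1/p}-1).\qquad\square$$

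**Lemma 2.** *For every $z$, the function in (6) satisfies $m_z\le w_z$ and $\int m_z\ge1-\ell$. If $(z,y)$ is $\eta$-matched, then*
$$\|m_z-w_y\|_+\le\min\{\eta L,\ \tfrac12(4\kappa\eta L)^p\ell^{1-p}\}.$$
*Consequently $\hat w^\theta_z\le(1+\theta)w_z$ for every $z$, and for $\eta$-matched pairs*
$$\|\hat w^\theta_z-(1+\theta)w_y\|_+\le\delta(\theta):=\min\{2\eta L,\ \tfrac12(8\kappa\eta L)^p\theta^{1-p}\}.\tag{8}$$

*Proof.* The first two properties hold by construction. Let $(z,y)$ be matched. Then $\|m_z-w_y\|_+\le\|w_z-w_y\|_+\le\eta L$. Since $Lh=\frac12(4\kappa\eta L)^p\ell^{1-p}$, it remains to prove the bound $Lh$ when $h\le\eta$.

By maximality of $\mathcal N$, some $y'\in\mathcal N$ has $\|y'-y\|_2\le h$. This point belongs to $C(z)$. Put $n=|C(z)|\ge1$. We have $h\le2\kappa\eta n^{-1/d}$: this follows from Definition 1 if $n\ge2$, and from $h\le\eta$ if $n=1$. Substituting the value of $h$ and using $p-1=1/(d-1)$ gives
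$$n^{1/p}\le\frac{\ell}{4\kappa\eta L}.$$

Apply Lemma 1 to $C(z)$ with $r=2\eta$. Adding $w_z$ to the minimum removes further mass at most $D_{\rm TV}(w_{y'},w_z)\le Lh+\eta L\le2\eta L$. Therefore
$$1-\int\tilde m_z\le2\kappa p\eta L(n^{1/p}-1)+2\eta L\le2\kappa p\eta L\,n^{1/p}\le\ell.$$
So $m_z=\tilde m_z\le w_{y'}$, and $\|m_z-w_y\|_+\le D_{\rm TV}(w_{y'},w_y)\le Lh$.

Finally, $\ell=\theta/(1+\theta)$ gives $\hat w_z^\theta\le(1+\theta)m_z$. Inequality (8) follows from $1+\theta\le2$ and $(1+\theta)\ell^{1-p}=(1+\theta)^p\theta^{1-p}$. $\square$

Next we pass from single steps to trajectories. Run the factor chains of $e$ and $t$ independently, side by side, and let $u_k=(s_k,g,b^e_k,b^t_k)$. A *controller* $\mu$ is a sequence of action kernels $\mu_k(\cdot|u_k)$, and $R(\mu)$ is its regret. A policy acting on the current observation of either environment is a controller.

Optimality of $\pi_G$ gives $\Delta\ge0$ and $\int\Delta\,d\pi_G=0$. Also $V(s,g)\le(1-\gamma)\mathbf 1\{s=g\}+\gamma$, so $\Delta\le\gamma$. Let $\mathcal F_j$ be the history up to and including $a_j$. For any controller, telescoping gives
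$$\mathbb E\Big[\sum_{k\ge j}\gamma^k\Delta_k\,\Big|\,\mathcal F_j\Big]=\gamma^jV(s_j,g)-(1-\gamma)\,\mathbb E\Big[\sum_{k\ge j}\gamma^k\mathbf 1\{s_k=g\}\,\Big|\,\mathcal F_j\Big]\le\gamma^{j+1}.\tag{9}$$
Taking $j=0$, and then using $\int\Delta\,d\pi\le\gamma D_{\rm TV}(\pi,\pi_G)$, we obtain
$$R(\mu)=\sum_k\gamma^k\,\mathbb E_\mu\Delta_k,\qquad R^{\rm train}(\pi)\le\gamma H\,(E).\tag{10}$$

**Lemma 3.** *Let $\mu,\nu$ be controllers and let $\theta_k\ge0$. Put $K_k=\prod_{j\le k}(1+\theta_j)$, $K_{-1}=1$ and $D_k(u)=\|\mu_k(\cdot|u)-(1+\theta_k)\nu_k(\cdot|u)\|_+$. Then*
$$R(\mu)\le\sum_k\gamma^kK_k\,\mathbb E_\nu\Delta_k+\sum_k\gamma^{k+1}\min\Big\{\sup_uD_k(u),\ K_{k-1}\mathbb E_\nu D_k(u_k)\Big\}.$$

*Proof.* Split $\mu_k=\mu^0_k+\mu_k^1$, where $\mu^0_k=\mu_k\wedge(1+\theta_k)\nu_k$. The part $\mu_k^1$ has mass $D_k$. Run $\mu$, record which part supplies each action, and let $\tau$ be the first step at which the second part does so.

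Consider the law of the history through $a_k$, restricted to $\{\tau>k\}$. It is built from the environment kernels and $\mu_0^0,\dots,\mu_k^0$, so it is at most $K_k$ times the corresponding law under $\nu$. As $\Delta\ge0$,
$$\mathbb E_\mu[\Delta_k\mathbf 1\{\tau>k\}]\le K_k\,\mathbb E_\nu\Delta_k.$$
Moreover, $\Pr(\tau=k)=\mathbb E_\mu[\mathbf 1\{\tau\ge k\}D_k(u_k)]$. This is at most $\sup_u D_k(u)$, and by the same domination it is at most $K_{k-1}\mathbb E_\nu D_k(u_k)$.

Given $\mathcal F_k$, the records made so far do not affect the future. Hence (9) yields
$$\mathbb E_\mu\sum_{k\ge\tau}\gamma^k\Delta_k\le\sum_k\gamma^{k+1}\Pr(\tau=k).$$
The lemma follows by splitting the sum in (10) at $\tau$. $\square$

To cover arbitrary targets, run $\pi$ in $e$ and let $y_k=\Phi(x^e(s_k,b^e_k))$ and $z_k=\Phi(x^t(s_k,b^t_k))$. Define
$$U^{e,t}=(1-\gamma)\sum_k\gamma^k\,\mathbb E\big[D_{\rm TV}(w_{z_k},w_{y_k})\,\mathbf 1\{(z_k,y_k)\text{ is not }\eta\text{-matched}\}\big].$$
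This quantity vanishes if $t$ is $\eta$-aligned with $e$.

**Proposition 1 (Formal).** *Let $\eta,L,c>0$, let $\mathcal Z$ have dimension $(d,\kappa)$, and let $\hat\pi$ follow (7). For every target $t$ and training environment $e$:*

*(a)* $\ R^t(\hat\pi)\le e^cR^t(\pi)\le e^c\gamma H\,\epsilon^t(\pi\,\|\,\pi_G)$.

*(b)* $\ R^t(\hat\pi)\le e^c\big[R^e(\pi)+\gamma HU^{e,t}\big]+\min\Big\{1,\ 2H\eta L,\ \dfrac{5\,(8\kappa H\eta L)^p}{2\min(c,H)^{p-1}}\Big\}$.

*The last term is at most $160\kappa^2\beta_c$.*

*Proof.* By (7), $\sum_k\theta_k\le c$, so $K_k\le e^c$. Let $\mu$ be $\hat\pi$ acting in $t$.

(a) Apply Lemma 3 with $\nu$ equal to $\pi$ acting in $t$. Lemma 2 gives $D_k=0$, which proves the first inequality. For the second, apply Lemma 3 to $\pi$ and $\pi_G$ with all $\theta_k=0$.

(b) Let $\nu$ play $w_{y_k}$ when $(z_k,y_k)$ is matched and $w_{z_k}$ otherwise. Comparing $\nu$ with $\pi$ acting in $e$, by Lemma 3 with all $\theta_k=0$, gives
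$$R(\nu)\le R^e(\pi)+\gamma HU^{e,t}.$$
Now compare $\mu$ with $\nu$, using the levels (7). Lemma 2 gives $D_k\le\delta(\theta_k)$, so
$$R^t(\hat\pi)\le e^cR(\nu)+\sum_k\gamma^{k+1}\delta(\theta_k).$$
The last sum is at most $2H\eta L$.

For the superlinear bound, concavity gives $1-\gamma^{1/p}\ge(1-\gamma)/p$. Hence
$$\sum_k\gamma^k\theta_k^{1-p}\le H+\big(c(1-\gamma^{1/p})\big)^{1-p}\sum_k\gamma^{k/p}\le H+(pH)^pc^{1-p}\le\frac{5H^p}{\min(c,H)^{p-1}}.$$
Combine this with (8) and the trivial bound $R^t(\hat\pi)\le1$. The final claim follows from $p\le2$. $\square$

**Remark 1.** The proofs of Propositions 1 and 2 in [1] start from $R^t(\pi)\le2\gamma H\epsilon^t(\pi\,\|\,\pi_G)$ and then only estimate $\epsilon^t$. For $c=\ln2$, part (a) gives the same starting inequality for $\hat\pi$. So $\hat\pi$ inherits both bounds with their constants. Averaging (b) over the training environments gives (4).

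### B.2 Proof of Proposition 2

**Proposition 2 (Formal).** *Let $\mathcal Z$ have dimension $(d,\kappa)$ and let $t$ be $\eta$-aligned with a training environment $e$.*

*(a) If $R^e(\pi)=0$, then $R^t(\bar\pi)\le\gamma H\delta(1)\le\frac12\gamma H(8\kappa\eta L)^p$.*

*(b) If $\rho^t_{\bar\pi}\le\Lambda\rho^e_\pi$ as measures on state–goal pairs, then $R^t(\bar\pi)\le2\Lambda R^e(\pi)+\gamma H\delta(1)$.*

*(c) If $R^e(\pi)=0$ and $4\kappa\eta L|\mathcal A|^{1/p}<1$, a stationary head built from $w$, $\mathcal Z$ and $\eta$ has zero regret in $t$.*

*Proof.* (a) Apply Lemma 3 to $\bar\pi$ in $t$ and $\pi$ in $e$, with $\theta_k=1$. By (10), every $\mathbb E_\nu\Delta_k$ vanishes. By (8), $D_k\le\delta(1)$.

(b) Let $z$ and $y$ be codes of the same state $s$ in $t$ and $e$. By (8) and $0\le\Delta\le\gamma$,
$$\int\Delta(s,a,g)\,\hat w^1_z(a)\,da\le2\int\Delta(s,a,g)\,w_y(a)\,da+\gamma\delta(1).$$
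Average over $y$ using its conditional law given $(s,g)$ under $\rho^e_\pi$. The right side becomes $2f(s,g)+\gamma\delta(1)$, where $f\ge0$ and $H\int f\,d\rho^e_\pi=R^e(\pi)$ by (10). Integrate against $H\rho^t_{\bar\pi}$ and use the domination.

(c) Here $\mathcal A$ is finite, and we take $w_y(a)$ to be probabilities. Put
$$m_z(a)=\inf\{w_y(a):y\in\mathcal Z,\ \|y-z\|_2<2\eta\},$$
and $m_z=w_z$ if there is no such $y$. The infimum may be restricted to a countable dense subset of $\mathcal Z$, so it is measurable.

Choosing one point for each action approximates all these infima arbitrarily well. Lemma 1 therefore gives
$$\sum_am_z(a)\ge M:=1-4\kappa\eta L|\mathcal A|^{1/p}>0.$$
After normalization, $m_z$ is at most $w_y/M$ for every $y$ matched with $z$. Apply Lemma 3 with $1+\theta_k=1/M$. Both sums vanish. $\square$

**Remark 2.** The proof of (2) uses its coverage assumption for each goal separately, that is, as $\rho^e_\pi(s|g)\ge\rho_{\min}$. Under that assumption, (b) holds with $\Lambda=1/\rho_{\min}$, which gives (5).

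Under the smoothness hypothesis of [1, Proposition 2], the dimension of the state can replace that of the code.

**Corollary 1.** *Let $\mathcal S\subset\mathbb R^d$ with $d\ge2$. Let $\Phi$ be an $(\eta,\psi)$-perfect alignment over the training environments and $t$, with $\psi>0$. Suppose $\pi_G$ has densities and is $L\psi$-Lipschitz in the state, in total variation. Then a stationary policy determined by the training environments, $\Phi$ and $\pi_G$ has target regret at most $\frac12\gamma H(64\eta L)^p$, whatever the latent dimension $D$.*

*Proof.* Each training code determines its state. Fix a dense sequence $(y_j)$ in $\mathcal Z$. Let $\Phi'(x)$ be the state of the first $y_j$ with $\|y_j-\Phi(x)\|_2<2\eta$, or an arbitrary fixed state if there is none. For a target observation $x$ of $s$, such a $y_j$ exists and $\|\Phi'(x)-s\|_2\le2\eta/\psi$.

Apply Proposition 2(a) with head $\pi_G$ and target encoder $\Phi'$, taking for $e$ an environment whose code is the true state. The code set $\mathcal S$ has dimension $(d,4)$, the alignment radius is $2\eta/\psi$, and the Lipschitz constant is $L\psi$. $\square$

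### B.3 Proof of Proposition 3

**Proposition 3 (Formal).** *Let $d\ge2$ be an integer, $\gamma\in[1/2,1)$, $\eta,L>0$ and $c\ge0$. There are a finite goal-conditioned MDP with $\mathcal S\subset\mathbb R^d$, a training environment $e$, a policy $\pi=w\circ\Phi$ and finitely many candidate targets with the following properties.*

1. *The set $\mathcal Z$ has dimension $(d,4)$. For each candidate $t$, the pair $\{e,t\}$ is a GBMDP, $\Phi$ is an $(\eta,1/2)$-perfect alignment over it, and $w$ is $L$-Lipschitz on its codes.*
2. *The initial state is fixed, and every transition has entropy $O\big(H^{-1}\log(H+1/(\eta L))\big)$.*
3. *For every randomized history-dependent policy $\pi'$, some candidate $t$ satisfies*
$$R^t(\pi')\ge e^cR^e(\pi)+2^{-28}\beta_c.$$
4. *If $c\ge H$, then $\pi$ is optimal in $e$ from every state and is $(L/2)$-Lipschitz in the state.*

*Proof.* Put $x=H\eta L$. We may assume $c\ge\min(1,x)$. Indeed, raising a smaller $c$ to this value makes $\beta_c=\min(1,x)$, its largest possible value, and so only strengthens claim 3. Set
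$$T=\lfloor H\rfloor,\qquad q=\min\{1,16c/T\},\qquad j_0=\lceil Tq/2\rceil.$$
Let $n$ be the least power of two with $n\ge\max\{2,(32q/(\eta L))^p\}$, and let $\alpha=j_0/(j_0+n)$. Then
$$\frac1n\ge\frac12\min\Big\{1,\Big(\frac{\eta L}{32q}\Big)^p\Big\}.\tag{11}$$

**The hidden seed.** Let $\mathbb F$ be the field whose order is the least power of two that is at least $\max(n,T)$. Fix distinct elements $f_T,\dots,f_{2T-1}\in\mathbb F$ and a map $\phi:\mathbb F\to\{1,\dots,n\}$ with fibers of equal size.

A *seed* $\omega=(\xi,v,v')$ has independent entries, with $\xi\sim{\rm Bernoulli}(\alpha)$ and $v,v'$ uniform on $\mathbb F$. Put $i_k(\omega)=\phi(v+f_kv')$. As is standard, these indices are uniform and pairwise independent.

**The dynamics.** The actions are $0$, called *waiting*, and $1,\dots,n$, called *probes*. A state in layer $k<2T$ records three items: a seed or the symbol $\varnothing$, a counter $j\in\{0,\dots,T\}$, and a failure flag. The initial state lies in layer 0 and has no seed, counter zero and no failure. Each step advances one layer.

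- At steps $k<T$, actions have no effect. If there is no seed yet, one is drawn with probability $1/T$ and then kept.
- At steps $T\le k<2T$, if there is a seed, each probe increases the counter by one, capped at $T$. The probe $i_k(\omega)$ also sets the failure flag.

Layer $2T$ consists of an absorbing goal and an absorbing trap. The agent enters the goal if there is no seed. If there is a seed, it enters the goal exactly when the flag is unset and either $\xi=0$ or $j\ge j_0$.

An agent that sees the state succeeds by always making a safe probe. So the regret of any policy is $\gamma^{2T}$ times its failure probability.

Each transition has entropy at most $T^{-1}[1+\ln T+\ln(2|\mathbb F|^2)]$. Since $|\mathbb F|\le2\max(n,T)$ and $n\le2\max\{1,(32/(\eta L))^2\}$, claim 2 follows.

**The geometry.** The *index* of a state is $i_k(\omega)$ when this is defined, and 1 otherwise. Put $r=\eta/2$ and $h=\frac r2n^{-1/d}$. A maximal $h$-separated subset of the ball $B(0,r/2)\subset\mathbb R^d$ covers that ball by balls of radius $h$. By volume, it contains $n$ points $y_1,\dots,y_n$.

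Choose layer centers $o_0,\dots,o_{2T}\in\mathbb R^d$ at mutual distance at least $3r$. Place the states of layer $k$ and index $i$ at distinct points within $h/4$ of $o_k+y_i$. Then each state is within $r$ of its layer center, and states with different indices are at least $h/2$ apart.

**The observations.** Observations lie in $\mathbb R^d\times\mathbb R^{\mathcal S}$, and $\Phi$ is the identity. There is one candidate $t_\sigma$ for each permutation $\sigma$ of $\mathcal S$ that preserves the layers. For $s$ in layer $k$, let
$$x^e(s)=(s,0),\qquad x^{t_\sigma}(s)=(o_k,\ r\,\mathbf e_{\sigma(s)}),$$
where $\mathbf e_s$ is a standard basis vector. For fixed $\sigma$ these observations are all distinct, and the two codes of a state are within $\sqrt2\,r\le\eta$.

For $s$ in layer $k$ and $s'\ne s$ in layer $k'$, the Cauchy–Schwarz inequality gives
$$\|x^{t_\sigma}(s)-x^e(s')\|_2\ge\frac{\|o_k-s'\|_2+r}{\sqrt2},\qquad\|x^{t_\sigma}(s)-x^{t_\sigma}(s')\|_2\ge\frac{\|o_k-o_{k'}\|_2+2r}{\sqrt3}.$$
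Both right-hand sides are at least $\|s-s'\|_2/2$. So $\Phi$ is an $(\eta,1/2)$-perfect alignment.

**The trained policy.** At a training code of index $i$, the head waits with probability $1-q$ and otherwise plays a uniform probe other than $i$. At all other codes it acts as for index 1. The distributions for two different indices are at total variation distance
$$\frac q{n-1}\le\frac{2q}n\le\frac{\eta L}{16}\,n^{-1/d}=\frac L2\cdot\frac h2,$$
where we used $n^{1/p}\ge32q/(\eta L)$. Target codes are at distance at least $r\ge h/2$ from training codes. So $w$ is $(L/2)$-Lipschitz on all codes, and claim 1 holds.

If $c\ge H$, then $q=1$. The policy then always makes a safe probe, which is optimal from every state. This proves claim 4.

Put $\Gamma=\gamma^{2T}(1-(1-1/T)^T)$. As $H\ge2$, we have $\gamma^T\ge(1-1/H)^H\ge1/4$, so $\Gamma\ge2^{-5}$. The training regret is
$$R^e(\pi)=\Gamma\alpha\Pr\big({\rm Bin}(T,q)<Tq/2\big)\le\Gamma\alpha e^{-2c}.\tag{12}$$
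Indeed, the probability is zero if $q=1$. Otherwise Chernoff's inequality bounds it by $e^{-Tq/8}=e^{-2c}$.

**The target regret.** Draw $\sigma$ uniformly and run $\pi'$ in $t_\sigma$. Condition on all the randomness of the transitions. Given also the earlier actions and the restriction of $\sigma$ to the layers below $k$, the state $s_k$ is determined and $\sigma(s_k)$ is uniform on layer $k$. Hence the law of the observations and actions does not depend on the transition randomness. In particular, the actions are independent of whether a seed is drawn and of its value.

Fix the actions and condition on a seed being drawn. If steps $T,\dots,2T-1$ contain fewer than $j_0$ probes, the agent fails whenever $\xi=1$, which has probability $\alpha$.

Otherwise, let $X$ count the flag-setting probes among the first $j_0$ of them. Pairwise independence gives $\mathbb EX=j_0/n$ and $\mathbb EX^2\le j_0/n+(j_0/n)^2$. Therefore
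$$\Pr(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\alpha.$$

In both cases the failure probability is at least $\alpha$, so some candidate $t$ has $R^t(\pi')\ge\Gamma\alpha$. Write $\bar c=\min(1,c)$. Using (12), $1-e^{-c}\ge\bar c/2$ and $\alpha\ge\frac12\min(1,j_0/n)$, we obtain
$$R^t(\pi')-e^cR^e(\pi)\ge\Gamma\alpha(1-e^{-c})\ge2^{-7}\min\{\bar c,\ \bar c\,j_0/n\}.\tag{13}$$

It remains to compare this with $\beta_c$. Let $\lambda=Tq=\min(T,16c)$. Then
$$\beta_c\le\min(1,x)\le\bar c\le\lambda\le16\min(c,H).$$
Also $\bar c\,j_0\ge\lambda/16$: use $j_0\ge\lambda/2$ if $c\ge1$, and $j_0\ge1$ if $c<1$. By (11), $T\ge H/2$ and $p\le2$,
$$\frac\lambda n\ge\frac12\min\Big\{\lambda,\ \lambda^{1-p}\Big(\frac x{64}\Big)^p\Big\}\ge2^{-17}\beta_c.$$
So the right side of (13) is at least $2^{-7}\cdot2^{-4}\cdot2^{-17}\beta_c=2^{-28}\beta_c$. This proves claim 3. $\square$

**Remark 3.** For $c=H$ we have $\beta_c=\min\{1,H(\eta L)^p\}$, and the instance satisfies the hypotheses of Corollary 1 with $\psi=1/2$. Together they give the minimax rate stated in Section 3.1. When also $\eta L\le1$, the instance has $|\mathcal A|=n+1\le3(32/(\eta L))^p$, so $\eta L|\mathcal A|^{1/p}\le96$. Thus the threshold in Proposition 2(c) is sharp up to a constant. By claim 2, all these lower bounds hold under the near-deterministic dynamics assumed in [1] whenever $H\gg\log(H+1/(\eta L))$.

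### B.4 Discussions on Unknown Misalignment

The misalignment of an unseen target may not be known in advance. One policy can serve all values at once.

**Proposition 4.** *There are versions of $\hat\pi$ and $\bar\pi$ that do not depend on $\eta$ and satisfy Proposition 1 and Proposition 2(a,b) simultaneously for all $0<\eta\le1/L$, with the terms containing $(\eta L)^p$ multiplied by*
$$2^p\Big(2+\log_2\frac1{\eta L}\Big)^{2(p-1)}.$$

*Proof.* For $j\ge0$, let $m^{(j)}_z$ be the function (6) with radius $\eta_j=2^{-j}/L$ and tolerance $\ell_j=\ell/((j+1)(j+2))$. Use $m_z=\inf_jm_z^{(j)}$ in place of (6). Then $m_z\le w_z$, and
$$\int(w_z-m_z)\le\sum_j\int(w_z-m_z^{(j)})\le\sum_j\ell_j=\ell.$$

Given $\eta$, take $j=\lfloor\log_2(1/(\eta L))\rfloor$, so that $\eta\le\eta_j<2\eta$. An $\eta$-matched pair $(z,y)$ is also $\eta_j$-matched. Lemma 2 at this scale, together with $m_z\le w_z$, gives
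$$\|m_z-w_y\|_+\le\min\Big\{\eta L,\ 2^p(j+2)^{2(p-1)}\cdot\tfrac12(4\kappa\eta L)^p\ell^{1-p}\Big\}.$$
Thus Lemma 2 holds for the new $m_z$ with the stated extra factor. The proofs of Proposition 1 and Proposition 2(a,b) use the head only through that lemma, so they apply unchanged. $\square$
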